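# Limits of Data-Driven Tuning in Nonparametric Two-Step Sieve Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-step sieve estimator has one tuning parameter for each step. This paper determines how well the two can be chosen from the data when $y$ is regressed on the generated regressor $h(x)=E[s|x]$. The covariate $x$ is scalar and uniform, the responses are bounded, the density of $h(x)$ is bounded above and away from zero on the region of interest, and $E[y|x]$ need not be smooth or a function of $h(x)$. The two steps have unknown Hölder smoothness $\alpha>0$ and $\beta\ge2$. For any collection of pairs $(\alpha,\beta)$, we characterize the rate exponents that a single estimator can attain, under pointwise and under integrated loss. At a point, not knowing $(\alpha,\beta)$ costs a power of the sample size, whatever lower bounds on $\alpha$ and $\beta$ are known. Under integrated loss, the minimax exponents are simultaneously attainable for all $\alpha\ge\alpha_*$ and $\beta\ge2$ if and only if $\alpha_*\ge1/2$. They are then attained by a bias-corrected form of validation.

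JEL Classification: C13, C14

Keywords: Adaptive Estimation; Cross-Validation; Generated Regressors; Minimax Lower Bounds

## 1 Introduction

Empirical work often regresses an outcome on a variable that must itself be estimated, such as a propensity score or a conditional expectation. The distribution theory of these procedures with deterministic tuning parameters is well developed. See, e.g., Mammen, Rothe and Schienle (2012), Hahn and Ridder (2013), and Hahn, Liao and Ridder (2016, hereafter HLR). To use the theory, one has to choose the dimensions $L$ and $K$ of the first-step and second-step sieves. HLR choose them jointly by cross-validating the second-step criterion, and compare the result with the best fixed $(L,K)$ by simulation. They point out that cross-validation ordinarily delivers the optimal rate, but they prove no such result for two steps.

We ask what any data-driven procedure can achieve. We take the case of their framework in which both steps are least squares regressions, $h(x)=E[s|x]$ and $g(v)=E[y|h(x)=v]$. The covariate is scalar and uniform, and $h$ and $g$ have smoothness $\alpha>0$ and $\beta\ge2$. We do not impose the index restriction $E[y|x]=g(h(x))$. Assumption 2.1 gives the full conditions.

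The obstacle is that a sample can have two explanations. In one, $h$ is very smooth and $g$ has fine features. In the other, $g$ is constant and the features are produced by an undetectable error in the first step. Under pointwise loss, the union of two smoothness classes is therefore as hard as the class with the smaller $\alpha$ and the smaller $\beta$. In particular, every rule for choosing $(L,K)$ can fall behind the best deterministic choice by a power of $n$, even when both functions have many derivatives.

Under integrated loss the evidence from different locations can be pooled. Pooling removes the obstacle when the first step is known to be estimable at the rate $n^{-1/4}$, and no weaker lower bound on $\alpha$ suffices. Our main result, Theorem 5.1, gives necessary and sufficient conditions for a collection of rate exponents to be attainable under each loss.

The closest work on this model is Mammen, Rothe and Schienle (2012) and Wu, Bonvini, Kennedy, Brand and Xie (2026). They allow multivariate covariates and give upper bounds for deterministic tuning. Their main rates use a continuity condition on the deviation from the index restriction, which we do not assume. The second paper leaves minimax lower bounds open. We know of no earlier lower bound for adaptation with generated regressors.

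Polynomial costs of adaptation are known in other problems. Cai and Low (2005) find them for linear functionals over non-nested convex classes in white noise. Liu and Gao (2017) show that a density estimator under arbitrary contamination can adapt to the smoothness or to the contamination level, but not to both. Our pointwise bound resembles theirs, and both resemble the result of Bakushinskii (1984) that an ill-posed problem cannot be regularized without knowing the noise level. Hadiji (2019) describes all attainable rate functions in a bandit problem.

Several tools are borrowed. The random-sign mixtures follow Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), localized as in Kennedy, Balakrishnan, Robins and Wasserman (2024). Truncated higher-order corrections go back to Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Correcting a loss function for an estimated nuisance is the theme of Foster and Syrgkanis (2023). The selection rules use ideas of Lepski (1990) and Birgé (2006).

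Section 2 defines the model and the exponents. Section 3 gives the lower bounds, and Section 4 the estimators for known smoothness. Section 5 contains the characterization. Section 6 draws the consequences for choosing $(L,K)$, and Section 7 concludes. The proofs are in Appendices A to C.

## 2 Two-step Regression on a Generated Regressor

We observe $n$ i.i.d. copies of $Z=(x,s,y)\sim P$, where
$$
s=h(x)+\varepsilon,\quad E[\varepsilon|x]=0,\qquad y=g(h(x))+u,\quad E[u|h(x)]=0. \tag{1}
$$
This is the two-step M estimation problem of HLR with criteria $-(s-h(x))^2$ and $-(y-g(h(x)))^2$.

**Example 2.1 (Regression on a propensity score)** *If $s$ is a treatment indicator, $g$ is the mean outcome at each value of the propensity score. Individuals with equal scores can have different mean outcomes, so the index restriction need not hold. See Wu, Bonvini, Kennedy, Brand and Xie (2026).*

Let $I=[-1/4,1/4]$ and $J=[-1/2,1/2]$. For $a>0$, the norm $\|\cdot\|_{C^a}$ is the maximum of the sup norms of the derivatives of orders $0,\dots,\lceil a\rceil-1$ and the Hölder constant, of exponent $a-\lceil a\rceil+1$, of the last of them. Let $\overline\Theta=(0,\infty)\times[2,\infty)$. For $p=(\alpha,\beta)\in\overline\Theta$, let $\mathcal P(p,M)$ be the set of laws that satisfy the following.

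**Assumption 2.1** *(i) $x$ is uniform on $[0,1]$ and $|s|,|y|\le1$; (ii) $\|h\|_{C^\alpha[0,1]}\le M$; (iii) on $J$, the law of $h(x)$ has a density $f$ with $M^{-1}\le f\le M$; (iv) $\|g\|_{C^\beta(J)}\le M$.*

The restriction $\beta\ge2$ corresponds to the two derivatives in Assumption D.2 of HLR. Since $[0,1]$ and $J$ have length one, $\mathcal P(p,M)$ shrinks as either coordinate of $p$ grows. We write $p\wedge p'$ for the coordinatewise minimum. The two losses are
$$
d_0(\widehat g,g)=|\widehat g(0)-g(0)|,\qquad d_2(\widehat g,g)=\|\widehat g-g\|_{L_2(I)}.
$$

**Definition 2.1** *Let $\Theta\subset\overline\Theta$. A function $e:\Theta\to(0,\infty)$ is attainable under the loss $d$ if one sequence of estimators $\widehat g_n$ satisfies*
$$
\sup_{P\in\mathcal P(p,M)}P\left(d(\widehat g_n,g)>n^{-e(p)+\gamma}\right)\to0\quad\text{for all }p\in\Theta,\ M<\infty,\ \gamma>0.
$$

Let $\kappa=\alpha/(2\alpha+1)$ be the usual exponent for estimating $h$. Define
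$$
r_0=\frac{\kappa\beta}{\beta+1},\qquad r_1=\frac{2\kappa\beta}{\beta+1+\kappa},\qquad r_2=\frac{\beta}{2\beta+3},
$$
so that $r_0<r_1<2r_0$, and let
$$
r(p)=\max\{r_0,\min\{r_1,r_2\}\}=
\begin{cases}
r_1,&\alpha\le\frac{\beta+1}{2\beta+3},\\
r_2,&\frac{\beta+1}{2\beta+3}\le\alpha\le\beta+1,\\
r_0,&\alpha\ge\beta+1.
\end{cases} \tag{2}
$$
The function $r$ is continuous and nondecreasing in each coordinate, and
$$
r(\alpha,\beta)<\frac{\beta}{2\beta+2}. \tag{3}
$$

## 3 Lower Bounds

The bounds in this section apply to all estimators, whether or not they proceed in two steps.

**Theorem 3.1** *For any $p,p'\in\overline\Theta$ there are $M<\infty$ and $c>0$ with the following property. Let $\mathcal U=\mathcal P(p,M)\cup\mathcal P(p',M)$. For all large $n$ and every estimator $\widehat g$:*

*(i) $\sup_{P\in\mathcal U}P\big(d_0(\widehat g,g)\ge cn^{-r(p\wedge p')}\big)\ge1/4$;*

*(ii) $\sup_{P\in\mathcal P(p,M)}P\big(d_2(\widehat g,g)\ge cn^{-r(p)}\big)\ge1/4$;*

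*(iii) if the first coordinate of $p\wedge p'$ is below $1/2$, then $\sup_{P\in\mathcal U}P\big(d_2(\widehat g,g)\ge cn^{-2r_0(p\wedge p')}\big)\ge1/4$.*

**Proof.** See Appendix A. ■

The construction uses groups of covariate values on which $h$ has the same range. On two of them, $E[y|x]$ has opposite bumps of width $b$, which cancel in $g$. Raising $h$ by $\eta$ on one group and lowering it on the other disturbs the cancellation and changes $g$ by about $\eta/b$. A third group contributes exactly the negative of this change. Before the shift, $h$ is a fixed smooth function and $g$ has a bump. After it, $h$ has a bump and $g$ is zero. The joint law of $(x,y)$ is the same in both cases, so only $s$ can reveal the shift.

## 4 Estimation with Known Smoothness

Fix $p=(\alpha,\beta)$ and a polynomial degree $\bar k$ with $\bar k+1\ge\max\{\alpha,\beta\}$. We write $A\lesssim B$ if $A\le C(\log n)^CB$ for large $n$. Constants, and statements that hold with probability approaching one (wpa1), are uniform over the class of laws under discussion.

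Let $\delta=n^{-\kappa}$ and $L=\lceil n^{1/(2\alpha+1)}\rceil$, so that $L^{-\alpha}\le\delta$ and $L/n\le2\delta^2$. Let $\mathcal H_l$ be the space of piecewise polynomials of degree at most $\bar k$ on $L2^l$ equal cells of $[0,1]$. The first-step estimator $\widetilde h$ is the least squares fit of $s$ over $\mathcal H_0$, computed from the whole sample or from a fixed fraction of it. By Lemma B.1, the event
$$
\mathcal E=\{\|\widetilde h-h\|_\infty\le\delta\log n\}
$$
holds wpa1.

Second-step normal equations and validation losses both have the form
$$
T(\Phi)=E[\Phi(y,h(x))].
$$
We estimate $T(\Phi)$ by a third-order expansion around $\widetilde h$. Choose $t\in(0,2r_0]$ and set
$$
b=n^{-t/\beta},\qquad\eta=\min\{\delta,b^{\beta+1}\},\qquad2^{\alpha m}=\delta/\eta,\qquad m_j=(4-j)m/3.
$$
Let $\Pi_l$ be the $L_2[0,1]$ projection on $\mathcal H_l$, with $\Pi_{-1}=0$, and let $\pi_l(x,x')$ be the kernel of $\Pi_l-\Pi_{l-1}$.

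Take five disjoint subsamples of size $n'=\lfloor n/10\rfloor$. One gives $\widetilde h$, and the others are $\mathcal S_0,\dots,\mathcal S_3$. Define
$$
\widehat\Delta_{a,l}(x)=\frac1{n'}\sum_{i\in\mathcal S_a}\pi_l(x,x_i)\big(s_i-\widetilde h(x_i)\big)
$$
and
$$
\widehat T(\Phi)=\frac1{n'}\sum_{i\in\mathcal S_0}\sum_{j=0}^3\frac{\partial_v^j\Phi(y_i,\widetilde h(x_i))}{j!}\sum_{l_1+\dots+l_j\le m_j}\ \prod_{a=1}^j\widehat\Delta_{a,l_a}(x_i). \tag{4}
$$
The $l_a$ are nonnegative integers, and the innermost sum equals one when $j=0$.

**Lemma 4.1** *Let $P\in\mathcal P(p,M)$. Suppose that $\Phi$ is four times continuously differentiable in $v$, and that*
$$
|\partial_v^j\Phi(y,v')|\le b^{-j}G(v)\quad\text{for }|y|\le1,\ |v'-v|\le b,\ j=0,\dots,4.
$$
*Let $G_k=(E[G(h(x))^k])^{1/k}$. On $\mathcal E$,*
$$
E\big[(\widehat T(\Phi)-T(\Phi))^2\,\big|\,\widetilde h\big]^{1/2}\lesssim b^\beta(G_1+\Lambda G_2),\qquad
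\Lambda^2=\frac1{nb^{2\beta+2}}+\frac1{n^2b^{(\beta+1)/\kappa}},
$$
*with constants that do not depend on $\Phi$ or $G$.*

**Proof.** See Appendix B. ■

By the *two-step series estimator* we mean the uncorrected least squares fit of $y$ on piecewise polynomials of degree $\bar k$ in $\widetilde h(x)$, with cells of width $1/K$, truncated to $[-1,1]$. Both of its steps use the whole sample. Its sieve dimensions are proportional to $L$ and $K$.

**Proposition 4.2** *Let $\Theta=\{p\}$. Under both losses: (i) the two-step series estimator with $K=n^{r_0/\beta}$ attains the exponent $r_0(p)$; (ii) there is an estimator $\widehat g_p$ that attains $r(p)$.*

**Proof.** See Appendix B. ■

Together with Theorem 3.1, this shows that $r(p)$ is the minimax exponent under both losses. The ordinary series estimator attains it when $\alpha\ge\beta+1$.

## 5 Estimation with Unknown Smoothness

We can now state the main result. Although the two losses have the same minimax exponent, they differ in what can be attained simultaneously.

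**Theorem 5.1** *Let $\Theta$ be any subset of $\overline\Theta$, and let $e:\Theta\to(0,\infty)$.*

*(i) The function $e$ is attainable under $d_0$ if and only if*
$$
\min\{e(p),e(p')\}\le r(p\wedge p')\quad\text{for all }p,p'\in\Theta. \tag{5}
$$

*(ii) The function $e$ is attainable under $d_2$ if and only if*
$$
e(p)\le r(p)\quad\text{and}\quad\min\{e(p),e(p')\}\le2r_0(p\wedge p')\quad\text{for all }p,p'\in\Theta. \tag{6}
$$

**Proof.** See Appendix C. ■

The procedure for (i) fixes a monotone path in the $(\alpha,\beta)$ plane before seeing the data, and uses the data only to select a point on that path. The procedure for (ii) compares candidates in pairs by their validation losses, estimated by (4).

## 6 Practical Implication

**Corollary 6.1** *Let $\alpha_*>0$, $\beta_*\ge2$ and $\Theta_*=[\alpha_*,\infty)\times[\beta_*,\infty)$.*

*(i) Under $d_0$, the minimax exponent $r$ is attainable on a set $\Theta\subset\{p\in\overline\Theta:\alpha\ge\beta+1\}$ if and only if $\Theta$ is totally ordered coordinatewise. It is never attainable on $\Theta_*$.*

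*(ii) Under $d_2$, $r$ is attainable on $\Theta_*$ if and only if $\alpha_*\ge1/2$.*

**Proof.** See Appendix C. ■

**Remark 6.1.** If $\Theta$ is totally ordered, $e=r$ satisfies both (5) and (6). Knowing either $\alpha$ or $\beta$ therefore removes the polynomial cost. So does knowing that $1/2\le\alpha\le3$, because $r$ does not depend on $\alpha$ in that range.

**Remark 6.2.** The threshold $\alpha_*=1/2$ corresponds to the first-step rate $n^{-1/4}$. That rate is familiar as a sufficient condition for linearizing a two-step estimator. In Corollary 6.1(ii) it is necessary and sufficient for adaptation.

**Remark 6.3.** The criterion in Appendix A of HLR scores each candidate $\widehat g$ at its own $\widehat h$. Its population version, $E[(y-\widehat g(\widehat h(x)))^2]$, is smallest when $\widehat g\circ\widehat h=E[y|x]$. Without the index restriction, the true pair does not satisfy this equation. The statistic (4) instead estimates the loss of every candidate at the true $h$.

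**Remark 6.4.** Theorem 3.1 remains valid in any larger model, for example one with an unknown design density. The matching upper bounds are proved for the uniform design only. The lower bounds use laws that violate the index restriction and have no uniform smoothness bound on $E[y|x]$. The two-step setup in Section 2 of HLR allows such laws. Their examples in Sections 5 and 7 impose an index restriction, and we make no claim about those examples.

### 6.1 Two numerical illustrations

Take $p=(13,2)$, $p'=(4,3)$ and $\bar k=12$. With suitable deterministic $(L,K)$, the two-step series estimator attains the exponent $26/81$ on the first class and $27/81$ on the second. However, $r(p\wedge p')=24/81$. For any rule that selects $(L,K)$, some law in the two classes gives a pointwise error of at least $cn^{-24/81}$ with probability at least $1/4$. Hence no rule matches the best deterministic choice uniformly, even up to logarithmic factors.

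Next take $p=(1,2)$ and $p'=(1/4,7)$. Each class has minimax exponent $2/7$. The best exponent attainable on both is $2/9$ under integrated loss and $4/19$ under pointwise loss.

## 7 Conclusion

Under Assumption 2.1, we have determined which rate exponents are attainable when the smoothness of both steps is unknown. For evaluation of $g$ at a point, the data cannot in general tune both steps optimally. For integrated loss they can, provided that the first step is known to have smoothness at least $1/2$. The results concern exponents and leave logarithmic factors open. Multivariate covariates, unknown designs and $\beta<2$ are not covered by the characterization.

# Appendix

## A Proof of Results in Section 3

Fix $(\alpha,\beta)\in\overline\Theta$. Throughout this appendix $b\to0$ and $\eta=b^{\beta+1}$.

*The base function.* Fix $h_*\in C^\infty[0,1]$ with $|h_*|\le3/4$ as follows. It maps each of five disjoint closed intervals $B_1,\dots,B_5$ of length $1/10$ affinely onto $J$, with alternating slopes, and $|h_*|>1/2$ elsewhere. We call these intervals branches. On each we use the coordinate $z=h_*(x)$, in which the design measure is $dz/10$.

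For $|\mu|\le1/8$ and $|h|\le3/4$, let $x$ be uniform and let $(s,y)\in\{-1,1\}^2$ have conditional probabilities
$$
\tfrac14\big(1+sh(x)+y\mu(x)\big)\ge\tfrac1{32}. \tag{7}
$$
Then $E[s|x]=h(x)$ and $E[y|x]=\mu(x)$. Suppose two such conditional laws have the same $\mu(x)$, and values of $h(x)$ at most $\eta$ apart. Their chi-square divergence, and hence their Kullback–Leibler (KL) divergence, is at most $8\eta^2$. On $J$, the product $gf$ is the density of the image of the signed measure $\mu(x)dx$ under $h$.

*Blocks and bumps.* Let $8b\le\tau\le1/4$. Take disjoint blocks $A_i=(c_i-\tau,c_i+\tau)\subset I$, $i=1,\dots,N$, with $c_1=0$. Fix a $C^\infty$ function $W$ supported in $[-1,1]$, with $|W|\le1/16$ and $W'(0)\ne0$. Define
$$
w_i(z)=\sum_{a\in4b\mathbb Z,\ |a|\le\tau/2-2b}W\Big(\frac{z-c_i-a}b\Big),\qquad q_i(z)=w_i(z+\eta)-w_i(z-\eta),
$$
and put $w=\sum_iw_i$ and $q=\sum_iq_i$. Both $w_i$ and $q_i$ are supported in the middle half of $A_i$.

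Each $q_i$ is a sum of disjointly supported translates of
$$
z\mapsto b^\beta\int_{-1}^1W'(z/b+ub^\beta)\,du,
$$
and the number of translates is of order $\tau/b$. Hence every partial sum of the $q_i$ has $C^\beta$ norm at most a constant $C$, and
$$
|q_1(0)|\ge cb^\beta,\qquad\|q_i\|_{L_2}^2\ge c\tau b^{2\beta}. \tag{8}
$$
For $\omega\in\{0,1\}^N$, let $g_\omega=\frac15\sum_i(1-\omega_i)q_i$. In both constructions below, $\mu=q$ on $B_5$. Wherever nothing else is specified, $\mu=0$ and $h=h_*$.

**Lemma A.1** *Suppose $\eta\le\tau^\alpha$. There are laws $P_\omega\in\mathcal P((\alpha,\beta),C)$ with $g=g_\omega$ on $J$, and with $h=h_*$ when $\omega=0$. If $\omega$ and $\omega'$ differ in one coordinate, then $\mathrm{KL}(P_\omega^n,P_{\omega'}^n)\le Cn\eta^2\tau$.*

**Proof.** Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. With the upper signs on $B_1$ and the lower signs on $B_2$, set
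$$
\mu=\pm w(z),\qquad h=z\pm\eta\sum_i\omega_i\chi\big((z-c_i)/\tau\big).
$$
The $C^\alpha$ norm of $h$ is bounded because $\eta\le\tau^\alpha$. Since $\eta/\tau\to0$, each map $z\mapsto h$ sends every block onto itself with derivative in $[1/2,2]$. Thus $3/10\le f\le7/10$ on $J$.

On a block with $\omega_i=0$, the contributions of $B_1$ and $B_2$ to $gf$ cancel and $f=1/2$, so $g=q_i/5$. On a block with $\omega_i=1$, the two maps are translations on the support of $w_i$. Therefore
$$
10\,g(v)f(v)=w_i(v-\eta)-w_i(v+\eta)+q_i(v)=0. \tag{9}
$$
Outside the blocks, $g=0$ on $J$.

Changing one $\omega_i$ leaves $\mu$ unchanged, and changes $h$ by at most $\eta$ on a set of measure at most $\tau$. This gives the KL bound. ■

**Lemma A.2** *Suppose $\alpha<1/2$. There are laws $P_{\omega,\xi}\in\mathcal P((\alpha,\beta),C)$, indexed also by a vector of signs $\xi$, with $g=g_\omega$ on $J$, and with $h=h_*$ when $\omega=0$. Let $\overline P_\omega$ be the uniform mixture of $P_{\omega,\xi}^n$ over $\xi$. If $\omega$ and $\omega'$ differ in one coordinate, then $\mathrm{KL}(\overline P_\omega,\overline P_{\omega'})\le Cn^2\eta^{1/\kappa}\tau$.*

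**Proof.** Let $\lambda=\eta^{1/\alpha}$, so that $\lambda/\eta\to0$. For $j\in\mathbb Z$, define a cell and its core by
$$
C_j=[j\lambda/2,\ j\lambda/2+\lambda),\qquad C_j^\circ=[j\lambda/2+\lambda/4,\ j\lambda/2+3\lambda/4).
$$
The cores partition the line, and cells of the same parity are disjoint. Let $\chi_j$ be the continuous function that is one on the core, zero outside the cell, and linear on the two remaining ramps.

Assign the even cells to the pair of branches $(B_1,B_2)$ and the odd cells to $(B_3,B_4)$. Say that cell $j$ belongs to block $i$ if its core meets the middle half of $A_i$. On such a cell, with the upper signs on the first branch of the pair and the lower signs on the second, set
$$
\mu=\pm\xi_jw_i(z)1\{z\in C_j^\circ\},\qquad h=z\pm\omega_i\xi_j\eta\chi_j(z).
$$
The cell and its image lie in $A_i$, because $\lambda+\eta=o(\tau)$.

The perturbation of $h_*$ is bounded by $\eta$ and has Lipschitz constant at most $C\eta/\lambda$. Its $C^\alpha$ norm is therefore at most $C\eta\lambda^{-\alpha}=C$.

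We next bound $f$. The branch $B_5$ gives $f\ge1/10$. Away from the perturbed ramps, $h-z\in\{0,\eta,-\eta\}$, so these parts contribute at most $3/10$ per branch. A perturbed ramp has slope $1\pm4\eta/\lambda$ and contributes at most $C\lambda/\eta$. It can cover a value $v$ only if it comes within $\eta$ of $v$, and at most $C\eta/\lambda$ ramps do. Hence $f\le C$.

If $\omega_i=0$, the paired branches cancel and $g=q_i/5$ on $A_i$. Suppose $\omega_i=1$. Whatever the value of $\xi_j$, one branch of the pair carries $w_i1_{C_j^\circ}$ translated by $\eta$, and the other carries $-w_i1_{C_j^\circ}$ translated by $-\eta$. Summing over the cores gives (9). Thus $g=g_\omega$ on $J$ for every $\xi$.

For the KL bound, condition on $x_1,\dots,x_n$, whose law is always the same. Let $n_j$ count the observations in the two copies of cell $j$. Under $\overline P_\omega$, the data in different cells are conditionally independent, and changing $\omega_i$ affects only the cells of block $i$.

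A cell with $n_j\le1$ contributes no divergence, because the average of (7) over $\xi_j$ is $(1+sh_*(x))/4$ for either value of $\omega_i$. By joint convexity of KL, a cell with $n_j\ge2$ contributes at most $8\eta^2n_j\le8\eta^2n_j(n_j-1)$. We have $E[n_j(n_j-1)]\le n^2\lambda^2$, and the block has at most $C\tau/\lambda$ cells. The total is at most $Cn^2\eta^2\lambda\tau=Cn^2\eta^{1/\kappa}\tau$. ■

**Proof of Theorem 3.1.** Let $b=c_0n^{-t/\beta}$. We use three configurations.

| | Lemma | $\tau$ | $t$ | KL bound |
|---|---|---|---|---|
| (a) | A.1 | $\max\{8b,\eta^{1/\alpha}\}$ | $\max\{r_0,r_2\}$ | $Cn(b^{2\beta+3}+b^{(\beta+1)/\kappa})$ |
| (b) | A.2 | $8b$ | $r_1$ | $Cn^2b^{(\beta+1)/\kappa+1}$ |
| (c) | A.2 | $1/4$ | $2r_0$ | $Cn^2b^{(\beta+1)/\kappa}$ |

In each row the bound is at most $1/8$ when $c_0$ is a small constant. By Pinsker's inequality, the laws of the sample under neighboring values of $\omega$ are then within $1/4$ in total variation. By (2), either $r=\max\{r_0,r_2\}$, or $r=r_1$ and $\alpha<1/2$. So one of (a) and (b) is available with $t=r(\alpha,\beta)$.

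For (i) and (iii), take $(\alpha,\beta)=p\wedge p'$ and $N=1$. The laws with $\omega=0$ have $h=h_*$. For large $M$ they belong to whichever of the two classes has second coordinate $\beta$. The laws with $\omega=1$ have $g=0$ on $J$, and belong to whichever class has first coordinate $\alpha$. So all of them lie in $\mathcal U$.

By (8), the two targets are at least $cb^\beta$ apart in $d_0$, and also in $d_2$ in configuration (c). Any test between the two values of $\omega$ has average error probability at least $3/8$. Apply this to the test that picks the target nearer to $\widehat g$. Configuration (a) or (b) gives (i), and (c) gives (iii).

For (ii), take $(\alpha,\beta)=p$ and use (a) or (b) with $N\ge c/\tau$ blocks. We follow Assouad's argument. Let $\widehat\omega_i\in\{0,1\}$ minimize the $L_2(A_i)$ distance between $\widehat g$ and $(1-\widehat\omega_i)q_i/5$. Let $H$ count the indices with $\widehat\omega_i\ne\omega_i$. By (8),
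$$
d_2(\widehat g,g_\omega)^2\ge c\tau b^{2\beta}H.
$$
Under the uniform prior on $\omega$, and on $\xi$ where present, the total variation bound gives $E[H]\ge3N/8$. Since $H\le N$, we have $H\ge N/8$ with probability at least $1/4$. This proves (ii). ■

## B Proof of Results in Section 4

**Lemma B.1** *Over $\mathcal P(p,M)$, the event $\mathcal E$ holds wpa1.*

**Proof.** On each cell use the orthonormal Legendre basis, whose elements are bounded by $C\sqrt L$. The ratio $n/L$ grows as a power of $n$. Bernstein's inequality and a union bound therefore give the following wpa1, in all cells at once:

- the empirical Gram matrix is within $1/2$ of the identity;
- the cell holds a fraction at most $2/L$ of the observations used;
- the sample mean of $\varepsilon$ times each basis function is at most $C\sqrt{\log n/n}$ in absolute value.

On each cell, $h$ is within $CL^{-\alpha}$ of a polynomial of degree at most $\bar k$, which least squares reproduces. Hence $\|\widetilde h-h\|_\infty\le C(L^{-\alpha}+\sqrt{L\log n/n})\le\delta\log n$ for large $n$. ■

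**Proof of Lemma 4.1.** Condition on $\widetilde h$ and assume $\mathcal E$. Since $t\le2r_0$, we have $b^{\beta+1}\ge\delta^2$. Since $\beta\ge2$, this gives $b\ge\delta^{2/3}$. With $\vartheta=\delta/b$,
$$
\vartheta\le\delta^{1/3},\qquad1\le2^{\alpha m}\le\delta^{-1}. \tag{10}
$$
In particular $\delta\log n\le b$ for large $n$, and $m=O(\log n)$.

The kernel $\pi_l$ is symmetric and bounded by $CL2^l$, and it vanishes when $|x-x'|>2/(L2^l)$. As the kernel of an orthogonal projection, it satisfies
$$
\int\pi_l(x,z)\pi_l(x',z)\,dz=\pi_l(x,x'). \tag{11}
$$
Let $\Delta=h-\widetilde h$ and $\Delta_l=(\Pi_l-\Pi_{l-1})\Delta$. Because $x$ is uniform, $E[\widehat\Delta_{a,l}(x)]=\Delta_l(x)$ for each fixed $x$. The $\Pi_l$ are uniformly bounded in the sup norm, $\widetilde h\in\mathcal H_0$, and $\|h-\Pi_lh\|_\infty\le C(L2^l)^{-\alpha}$. Therefore $\Delta=\sum_l\Delta_l$ uniformly, and $\|\Delta_l\|_\infty\lesssim\delta2^{-\alpha l}$.

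*Bias.* Expand $\Phi(y,h(x))$ to third order around $\widetilde h(x)$. The remainder has expected absolute value $\lesssim G_1\vartheta^4$. Write $\Delta^j$ as the sum of the products $\Delta_{l_1}\cdots\Delta_{l_j}$. The expectation of (4) omits exactly those with $l_1+\dots+l_j>m_j$, and they contribute $\lesssim G_1\vartheta^j2^{-\alpha m_j}$. Since $m_4=0$, (10) gives
$$
|E\widehat T-T|\lesssim G_1\sum_{j=1}^4\vartheta^j2^{-\alpha m_j}
=G_1\frac\eta b\sum_{j=1}^4\big(\vartheta2^{\alpha m/3}\big)^{j-1}\le4G_1b^\beta.
$$

*Variance.* The term $j=0$ has variance at most $G_2^2/n'$. There are $O((\log n)^3)$ other choices of $(j,l_1,\dots,l_j)$, so it is enough to bound the variance for each. The corresponding term is a multi-sample U-statistic with kernel
$$
F=\partial_v^j\Phi(y_0,\widetilde h(x_0))\prod_{a=1}^j\pi_{l_a}(x_0,x_a)\big(s_a-\widetilde h(x_a)\big),
$$
where $Z_a$ is drawn from $\mathcal S_a$. By the Hoeffding decomposition, its variance is at most the sum, over nonempty $S\subset\{0,\dots,j\}$, of
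$$
V_S=(n')^{-|S|}E\big[(E[F\,|\,Z_a,\ a\in S])^2\big].
$$

Suppose first that $0\in S$. Each $a\notin S$ contributes a factor $\Delta_{l_a}(x_0)^2\lesssim\delta^2$. By (11), each $a\in S\setminus\{0\}$ contributes at most $CL2^{l_a}/n\le C\delta^22^{l_a}$. Thus
$$
V_S\lesssim\frac{G_2^2}n\vartheta^{2j}2^{m_j}\le\frac{G_2^2}{nb^2}\,\delta^22^m.
$$

Suppose next that $0\notin S$. The conditional expectation equals
$$
\prod_{a\in S}\big(s_a-\widetilde h(x_a)\big)\int A(x)\prod_{a\in S}\pi_{l_a}(x,x_a)\,dx,
$$
where $A(x)=E[\partial_v^j\Phi(y,\widetilde h(x))|x]\prod_{a\ge1,\,a\notin S}\Delta_{l_a}(x)$. This function satisfies $\|A\|_{L_2}\lesssim b^{-j}\delta^{j-|S|}G_2$. The factors $s_a-\widetilde h(x_a)$ are bounded. By (11) and Schur's test, the second moment is at most
$$
C\iint A(x)A(x')\prod_{a\in S}\pi_{l_a}(x,x')\,dx\,dx'\le C\|A\|_{L_2}^2L^{|S|-1}2^{\sum_Sl_a-\max_Sl_a}.
$$
The last exponent is at most $(1-1/j)m_j$. Hence
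$$
V_S\lesssim\frac{G_2^2}{nb^2}\,\vartheta^{2(j-1)}2^{(1-1/j)m_j}.
$$
For $j=1,2,3$, the factor after the fraction equals $1$, $\vartheta^22^{m/3}$ and $\vartheta^42^{2m/9}$. By (10), the last two are at most $(\delta^22^m)^{1/3}\le1+\delta^22^m$.

Finally, $\delta^22^m=\eta^{-1/\alpha}/n$, so
$$
\mathrm{Var}(\widehat T)\lesssim\frac{G_2^2}{b^2}\Big(\frac1n+\frac{\eta^{-1/\alpha}}{n^2}\Big).
$$
If $\eta=b^{\beta+1}$, the right side equals $G_2^2b^{2\beta}\Lambda^2$. If $\eta=\delta$, then $\eta^{-1/\alpha}\le n$ and it is at most $2G_2^2b^{2\beta}\Lambda^2$. ■

**Proof of Proposition 4.2.** Let $b=n^{-t/\beta}$, with $t$ chosen below. Consider the cells $[c-b/2,c+b/2)$, $c\in b\mathbb Z$, that meet $I$. Let $k$ be a weight with $1_{[-1/2,1/2)}\le k\le1_{[-1,1]}$. With $z=(h(x)-c)/b$ and $U(z)=(1,z,\dots,z^{\bar k})'$, define
$$
Q_c=b^{-1}E[k(z)U(z)U(z)'],\qquad R_c=b^{-1}E[k(z)U(z)y].
$$
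By Assumption 2.1(iii), the eigenvalues of $Q_c$ are bounded above and away from zero. Since $E[y|h(x)]=g(h(x))$, Taylor's theorem shows that $U((v-c)/b)'Q_c^{-1}R_c$ is within $Cb^\beta$ of $g(v)$ on the cell.

Given estimates $\widehat Q_c$ and $\widehat R_c$, define $\widehat g$ on the cell by the same formula, using a generalized inverse and truncating to $[-1,1]$. Let $e_c=\|\widehat Q_c-Q_c\|+\|\widehat R_c-R_c\|$. Then $|\widehat g-g|\le C(b^\beta+e_c)$ on the cell. This follows by matrix perturbation when $e_c$ is below a small constant, and from $|\widehat g-g|\le2$ otherwise. By Markov's inequality, the exponent $t$ is attained under both losses once
$$
\max_cE[e_c^21_{\mathcal E}]\lesssim b^{2\beta}. \tag{12}
$$
Each entry of $Q_c$ and $R_c$ has the form $T(\Phi)$.

(i) Take $t=r_0$ and $k=1_{[-1/2,1/2)}$, and estimate each entry by the sample mean of $\Phi(y,\widetilde h(x))$. This is the two-step series estimator. On $\mathcal E$, the difference $|\Phi(y,\widetilde h(x))-\Phi(y,h(x))|$ is bounded by the nonrandom function
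$$
\frac{C\delta\log n}{b^2}1\{|h(x)-c|\le b\}+\frac Cb1\big\{\big||h(x)-c|-b/2\big|\le\delta\log n\big\}.
$$
This function has mean $\lesssim\delta/b$ and second moment at most $C/b$. Also $E[\Phi(y,h(x))^2]\le C/b$. Hence
$$
E[e_c^21_{\mathcal E}]\lesssim(\delta/b)^2+(nb)^{-1}\le2(\delta/b)^2=2b^{2\beta}.
$$

(ii) By (i) and (2), it remains to attain $t=\min\{r_1,r_2\}$. Take $k\in C^\infty$ and estimate the entries by (4). Lemma 4.1 applies with $G(v)=Cb^{-1}1\{|v-c|\le2b\}$, so $G_1\le C$ and $G_2\le Cb^{-1/2}$. The inequalities $t\le r_2$ and $t\le r_1$ say that the two terms of $\Lambda^2$ are each at most $b$. This gives (12). ■

## C Proof of Results in Sections 5 and 6

**Proof of Theorem 5.1.** *Necessity.* Condition (5) follows from Theorem 3.1(i), and the first part of (6) from Theorem 3.1(ii). For the second part of (6), let $p\wedge p'=(\alpha,\beta)$. If $\alpha<1/2$, apply Theorem 3.1(iii). If $\alpha\ge1/2$, then $\kappa\ge1/4$, and (3) gives
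$$
\min\{e(p),e(p')\}\le\min\{r(p),r(p')\}<\frac\beta{2\beta+2}\le2r_0(\alpha,\beta).
$$

*Sufficiency.* We first treat finitely many points $p_1,\dots,p_N$, with exponents $e_1\ge\dots\ge e_N>0$, and with $M$ and $\gamma>0$ fixed. Put $\nu_i=n^{-e_i+\gamma}$. We construct an estimator whose loss is at most $2n^\gamma\nu_i$ wpa1 over $\mathcal P(p_i,M)$, for every $i$.

*Step 1: pointwise loss.* Let $\bar p_j=p_1\wedge\dots\wedge p_j$. There are only two coordinates, so $\bar p_j=p_a\wedge p_{a'}$ for some $a,a'\le j$. By (5), $r(\bar p_j)\ge e_j$.

Let $\mathcal I_j$ be the closed interval with center $\widehat g_{\bar p_j}(0)$ and radius $\nu_j$. Let $\widehat\jmath$ be the smallest index for which $\bigcap_{j\ge\widehat\jmath}\mathcal I_j$ is nonempty, and report the midpoint of that intersection.

If $P\in\mathcal P(p_i,M)$, then $P\in\mathcal P(\bar p_j,M)$ for all $j\ge i$. By Proposition 4.2, wpa1 all the corresponding intervals contain $g(0)$. In that case $\widehat\jmath\le i$, so the estimate lies in $\mathcal I_i$ and its error is at most $2\nu_i$.

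*Step 2: pairwise comparisons under integrated loss.* Compute $\widehat g_{p_i}$ from the first half of the sample. Let $g_i$ be the element nearest to it in $d_2$ within a finite $n^{-1}$-net of the ball $\{\|u\|_{C^{\beta_i}(J)}\le M\}$. By Proposition 4.2, $d_2(g_i,g)\le\nu_i$ wpa1 over $\mathcal P(p_i,M)$.

Fix $j<i$. Let $(\alpha,\beta)=p_i\wedge p_j$, $t=e_i$ and $b=n^{-t/\beta}$. Conditions (6) and (3) give $t\le2r_0(\alpha,\beta)$ and $t\le\beta/(2\beta+2)$. So Lemma 4.1 applies on both classes, with $\Lambda^2\le2$.

We use the following inequality. If $\|u\|_{C^\beta(J)}\le2M$ and $b$ is small, then
$$
\int_{\mathrm{dist}(v,I)\le2b}\ \sup_{|v'-v|\le2b}u(v')^2\,dv\le C\big(\|u\|_{L_2(I)}^2+b^{2\beta}\big). \tag{13}
$$
To prove it, cut $I$ into intervals with lengths between $b$ and $2b$. On the $4b$-neighborhood of each, $u$ is within $Cb^\beta$ of a polynomial of bounded degree. By equivalence of norms on polynomials, the supremum of that polynomial on the neighborhood is at most $Cb^{-1/2}$ times its $L_2$ norm on the interval. Squaring, multiplying by $b$ and summing gives (13).

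Let $\bar g_i$ and $\bar g_j$ be the convolutions of $g_i$ and $g_j$, at bandwidth $b$, with a fixed $C^\infty$ kernel supported in $[-1,1]$. The kernel has integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Near $I$, this changes the two functions by at most $Cb^\beta$. Let $\zeta$ be a smooth function with values in $[0,1]$ that equals one on $I$, vanishes outside its $b$-neighborhood, and has $k$th derivative $O(b^{-k})$. The difference of the validation losses is $T(\Phi)$, where
$$
\Phi(y,v)=\zeta(v)\big[(y-\bar g_j(v))^2-(y-\bar g_i(v))^2\big]=\zeta\,(\bar g_i-\bar g_j)(2y-\bar g_i-\bar g_j).
$$
Since $E[y|h(x)]=g(h(x))$,
$$
T(\Phi)=\int\zeta f\big[(g-\bar g_j)^2-(g-\bar g_i)^2\big]\,dv. \tag{14}
$$

Compute $\widehat T(\Phi)$ from the second half of the sample, and let $D=d_2(g_i,g_j)$. If $D\le n^\gamma\nu_i$, the comparison is a draw. Otherwise $j$ loses if $\widehat T(\Phi)>0$, and $i$ loses if not.

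Suppose $D>n^\gamma\nu_i=n^{2\gamma}b^\beta$. If $P\in\mathcal P(p_i,M)$ and $d_2(g_i,g)\le\nu_i$, then (13) and (14) give
$$
T(\Phi)\ge M^{-1}(D-C\nu_i)^2-C\nu_i^2\ge D^2/(2M)
$$
for large $n$. If $P\in\mathcal P(p_j,M)$ and $d_2(g_j,g)\le\nu_j\le\nu_i$, the same argument gives $T(\Phi)\le-D^2/(2M)$.

By Leibniz's rule, an envelope for Lemma 4.1 is
$$
G(v)=C\,1\{\mathrm{dist}(v,I)\le2b\}\sup_{|v'-v|\le2b}|g_i(v')-g_j(v')|.
$$
By (13) and $f\le M$, we have $G_1\le G_2\le CD$. Conditionally on the first half of the sample and on $\widetilde h$, the root mean squared error of $\widehat T(\Phi)$ on $\mathcal E$ is therefore $\lesssim b^\beta D\le n^{-2\gamma}D^2$. By Chebyshev's inequality, $\widehat T(\Phi)$ has the sign of $T(\Phi)$ wpa1. So when $P$ belongs to the class of one of the two indices, wpa1 either the comparison is a draw or the other index loses.

*Step 3: selection under integrated loss.* Report $g_{\widehat\jmath}$, where $\widehat\jmath$ is the smallest index that loses no comparison, or $\widehat\jmath=1$ if there is none. Let $P\in\mathcal P(p_i,M)$. By Step 2, wpa1 the index $i$ never loses, and every other index either draws with $i$ or loses to it. Then either $\widehat\jmath=i$, or $\widehat\jmath<i$ and $\widehat\jmath$ draws with $i$. In both cases $d_2(g_{\widehat\jmath},g)\le n^\gamma\nu_i+\nu_i$.

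*Step 4: general $\Theta$ and unknown $M$.* For an integer $k\ge3$, let $\mathcal R_k=[1/k,k]\times[2,k]$. Choose a finite product grid in $\mathcal R_k$ that contains its lower corner. By uniform continuity, the grid can be made so fine that rounding down coordinatewise changes $r$ and $2r_0$ by at most $1/k$.

To each grid point $p^\circ$ obtained by rounding a point of $\Theta\cap\mathcal R_k$, assign
$$
e^\circ(p^\circ)=\sup\{e(p):p\in\Theta\cap\mathcal R_k\text{ rounds to }p^\circ\}-1/k.
$$
Rounding commutes with $\wedge$, so $e^\circ$ inherits (5) or (6) from $e$.

Apply the finite construction to the grid points with $e^\circ>0$, taking $M=k$ and $\gamma=1/(3k)$, and truncate the estimate to $[-1,1]$. If there are no such points, report zero. Because the classes are nested, there is an $n_k$ with the following property. For $n\ge n_k$, $p\in\Theta\cap\mathcal R_k$ and $P\in\mathcal P(p,k)$, the loss is at most $n^{-e(p)+2/k}$ with probability at least $1-1/k$. For points whose grid value is not positive, this holds because $e(p)\le1/k$ and the loss is at most 2.

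Take $n_k$ strictly increasing, and use the $k$th estimator when $n_k\le n<n_{k+1}$. This sequence satisfies Definition 2.1. ■

**Proof of Corollary 6.1.** (i) On a totally ordered set, $e=r$ satisfies (5). Conversely, suppose that $p$ and $p'$ are incomparable and both satisfy $\alpha\ge\beta+1$. Then $p\wedge p'$ also satisfies this inequality, so $r=r_0$ at all three points. Since $r_0$ is strictly increasing in each coordinate, $r(p\wedge p')<\min\{r(p),r(p')\}$, and (5) fails. Every $\Theta_*$ contains such a pair.

(ii) If $\alpha_*\ge1/2$, the display in the necessity part of the preceding proof shows that $e=r$ satisfies (6).

Suppose $\alpha_*<1/2$, so that $\kappa_*=\alpha_*/(2\alpha_*+1)<1/4$. Take $p=(k,\beta_*)$ and $p'=(\alpha_*,k)$. As $k\to\infty$,
$$
r(p)\to\frac{\beta_*}{2\beta_*+2},\qquad r(p')\to2\kappa_*.
$$
Both limits exceed $2r_0(p\wedge p')=2\kappa_*\beta_*/(\beta_*+1)$. Hence (6) fails for large $k$. ■
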